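# CONSTRAINED DENSITY ESTIMATION FROM DISCRETE DATA: THE WORST-CASE RATE OF CONVEX CRITERIA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider convex classes of densities that are bounded away from $0$ and $\infty$ and have sup-norm entropy at most $\varepsilon^{-p}$, with $p>2$. Given $\nu$ observations, the constrained maximum likelihood estimator has squared error $O(\nu^{-1/p})$, whereas $\nu^{-2/(p+2)}$ is attainable. We show that, in the worst case, no convex Fisher consistent criterion improves on the first rate. For every large $\nu$ there is such a class, on a finite sample space, on which every such criterion has worst-case squared error of order at least $\nu^{-1/p}$. For convex Lipschitz criteria with a prescribed modulus of identifiability, a single class on a countable space gives the same bound, along a subsequence and up to an arbitrarily slowly growing factor. In Gaussian white noise we find the exact rate of the best weighted least squares estimator over the Besov body $B^s_{r,\infty}$, for $1<r<2$ and $1/r-1/2<s<1/2$. It is polynomially slower than the minimax rate.

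**Key Words:** constrained estimation, minimum contrast, proper scoring rule, metric entropy, convergence rate.

A density $h^0$ is to be estimated from iid observations $\xi^1,\dots,\xi^\nu$ and the prior information that it belongs to a set $S$. Dong and Wets [6] advocate minimizing the sample mean of a criterion function over $S$, so that the information enters through constraints rather than penalties. They prove consistency for the likelihood criterion, with the strongest conclusions when the optimization problem is convex. They stress that other criteria can be used, and they defer the question of rates. Their premise is that an estimator should be the best possible, in some sense, for the information at hand.

For large sets $S$ the likelihood does not meet this standard [3]. But the choice of criterion leaves a great deal of freedom. A kernel criterion, for example, can give a different weight to every direction, and so can damp those in which the likelihood fits noise. This raises a question. *Given convex prior information, is there always a convex criterion whose argmin estimator is rate optimal?*

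The answer is no. In the worst case, the freedom to choose the criterion does not improve the rate at all. Let $p>2$, and let $S$ range over the compact convex classes of densities on finite sets with values in $[1/2,3/2]$ and sup-norm entropy at most $\varepsilon^{-p}$. Let $L$ range over the convex criteria whose limit problem has the true density as its only solution. Theorem 6.1 gives
$$\sup_S\ \inf_L\ \sup_{h^0\in S}\ E\|\hat h^\nu-h^0\|^2\ \asymp\ \nu^{-1/p}.$$
Here $L$ may depend on $S$ and $\nu$, and it need not be smooth, local or invariant. The minimax risk on each of these classes is $O(\nu^{-2/(p+2)})$.

The proof has two parts. First, convexity and Fisher consistency force a criterion to be almost quadratic. Second, the symmetry of the quadratic form ties its response to a signal to its response to sampling noise. A criterion that pulls hard enough toward the possible signals is therefore pulled off them by the noise.

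The estimators are defined in §1, and §2 shows that their criteria are almost quadratic. Earlier work is discussed in §3. The constraint set is built in §4, and the central estimate is proved in §5. The rates follow in §6, together with a version for a single class. In §7 the same phenomenon is found for Besov bodies in white noise. An appendix contains the entropy and moment calculations.

## 1. Convex argmin estimators

Let $\Xi$ be finite or countable, and let $\mu$ be a probability measure that charges every point. Densities are taken with respect to $\mu$, and $\|\cdot\|$ is the norm of $L^2(\mu)$. One may equally think of histograms on $[0,1]$, estimated from binned data.

Fix $p>2$. Let $\mathcal S_p$ be the collection of all convex, sup-norm compact sets $S$ of densities, on any such $(\Xi,\mu)$, for which
$$\tfrac12\le h\le\tfrac32\quad(h\in S),\qquad \ln N(\varepsilon,S)\le\varepsilon^{-p}\quad(\varepsilon>0).$$
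Here $N(\varepsilon,S)$ is the least number of sup-norm balls of radius $\varepsilon$ that cover $S$. Except in §7, the letters $c,C$ denote positive constants that depend only on $p$.

**Definition 1.1.** *A function $L:\Xi\times S\to(-\infty,\infty]$ is a* convex criterion *if every $L(x,\cdot)$ is convex and lower semicontinuous (lsc). It is* Fisher consistent *if*
$$\int L(x,h)\,g(x)\,\mu(dx)>\int L(x,g)\,g(x)\,\mu(dx)\qquad\text{for all } g\ne h\text{ in }S.$$
*With $P^\nu$ the empirical measure, an* argmin estimator *is any*
$$\hat h^\nu\in\operatorname{argmin}\Big\{\int L(x,h)\,P^\nu(dx)\ \Big|\ h\in S\Big\}.$$

**Example 1.2.** *Likelihood and least squares.* The criteria $-\ln h(x)$ and $\ell(x,h)=\|h\|^2-2h(x)$ are convex and Fisher consistent.

**Example 1.3.** *Kernel criteria.* On a finite set, so is
$$\iint k(y,z)h(y)h(z)\,\mu(dy)\mu(dz)-2\int k(x,y)h(y)\,\mu(dy)$$
for any positive definite matrix $k$. This covers minimum distance estimation in every Hilbert norm. Positive linear combinations of these examples give further ones.

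It will be convenient to use coordinates. Suppose that $\Xi$ contains a point $0$ with $\mu(0)\ge1/2$. For $\theta=(\theta_x)_{x\ne0}$, put
$$h_\theta(x)=1+\theta_x\quad(x\neq0),\qquad h_\theta(0)=1-\frac1{\mu(0)}\sum_{x\ne0}\mu(x)\theta_x,$$
and let $|\theta|_\mu^2=\sum_{x\ne0}\mu(x)\theta_x^2$. Then
$$\|h_\theta-h_{\theta'}\|_\infty=\|\theta-\theta'\|_\infty,\qquad |\theta-\theta'|_\mu^2\le\|h_\theta-h_{\theta'}\|^2\le2|\theta-\theta'|^2_\mu. \tag{1.1}$$
We identify $S$ with its set $\Theta$ of coordinates, and write $L(x,\theta)$ and $\hat\theta$. The empirical measure has coordinates $Y_x=P^\nu\{x\}/\mu(x)-1$.

## 2. Rigidity of the limit problem

**Proposition 2.1.** *Let $\Xi$ be finite, and let $\Theta\subset[-\frac12,\frac12]^{\Xi\setminus\{0\}}$ be compact and convex, with $0$ in its interior. For every convex Fisher consistent criterion there is a continuous map $A$ from $\Theta$ to the symmetric positive definite matrices such that:*

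(a) *$e^{-2\|\theta\|_\infty}A(0)\preceq A(\theta)\preceq e^{2\|\theta\|_\infty}A(0)$ for all $\theta\in\Theta$;*

(b) *every argmin estimator $\hat\theta$ maximizes $\theta\mapsto\theta\cdot A(\hat\theta)(Y-\hat\theta)$ over $\Theta$.*

**Proof.** Fisher consistency and the positivity of the densities imply that $L$ is finite. Put $\pi_x(y)=\mu(x)h_y(x)$. The map $y\mapsto\pi(y)$ is an affine bijection from $\mathbb R^{\Xi\setminus\{0\}}$ onto the vectors in $\mathbb R^\Xi$ with sum one. Define
$$R(y,\theta)=\sum_x\pi_x(y)L(x,\theta),\qquad \Phi(\theta)=-R(\theta,\theta)=\max_{\theta'\in\Theta}\,[-R(\theta,\theta')].$$
The empirical objective is $R(Y,\cdot)$.

Since $R$ is affine in $y$, the function $\Phi$ is convex and $-\nabla_yR(y,\theta)$ is a subgradient of $\Phi$ at $\theta$. The components of this subgradient are linear combinations of the convex functions $L(x,\cdot)$, so they are locally Lipschitz on $\operatorname{int}\Theta$. On that set, therefore, $\Phi$ has a locally Lipschitz gradient and
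$$R(y,\theta)=-\Phi(\theta)-\nabla\Phi(\theta)\cdot(y-\theta). \tag{2.1}$$

Fix a direction $e\neq0$ and let $f=\partial_e^2\Phi$, a nonnegative, locally bounded function. In the sense of distributions, (2.1) gives
$$\partial_e^2R(y,\cdot)=f+(\theta-y)\cdot\nabla f.$$
Let $y^x$ be the point for which $\pi(y^x)$ is the unit mass at $x$. Then $R(y^x,\cdot)=L(x,\cdot)$ is convex, and hence
$$f+(\theta-y^x)\cdot\nabla f\ge0\qquad(x\in\Xi). \tag{2.2}$$

If $\|a\|_\infty\le1/2$, the functions $\theta\mapsto\pi_x(\theta-a)$ are smooth and nonnegative on $\Theta$. They sum to one, and $\sum_x\pi_x(\theta-a)y^x=\theta-a$. Multiplying (2.2) by them and summing yields $f+a\cdot\nabla f\ge0$. The same holds for $-a$. Thus $f$ has a locally Lipschitz version, and $|a\cdot\nabla f|\le2\|a\|_\infty f$ for all $a$. Gronwall's inequality gives
$$f(\theta)\le e^{2\|\theta-\theta'\|_\infty}f(\theta')\qquad(\theta,\theta'\in\operatorname{int}\Theta).$$
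By polarization, $A=\nabla^2\Phi$ is Lipschitz on $\operatorname{int}\Theta$. It extends continuously to $\Theta$ and satisfies (a).

If $f(0)=0$, then $f\equiv0$, and (2.1) gives $R(0,\lambda e)=R(0,0)$ for small $\lambda$. This contradicts Fisher consistency, so $A$ is positive definite.

Finally, (2.1) gives $\nabla_\theta R(Y,\theta)=A(\theta)(\theta-Y)$ in the interior. Take $\theta\in\operatorname{int}\Theta$. On the segment from $\hat\theta$ to $\theta$, the finite convex lsc function $R(Y,\cdot)$ is continuous. Its one-sided derivative at $\hat\theta$ is therefore $(\theta-\hat\theta)\cdot A(\hat\theta)(\hat\theta-Y)$, and this must be nonnegative. Since the interior is dense in $\Theta$, (b) follows. □

## 3. Relation to the literature

Rates for maximum likelihood and other minimum contrast estimators are usually derived from an entropy integral [3, 17, 19]. On $\mathcal S_p$ this gives $\nu^{-1/p}$. Estimators based on tests or on finite nets attain $\nu^{-2/(p+2)}$ [2, 20]. Shrotriya and Neykov [16] give the exact minimax rate for convex classes bounded away from $0$ and $\infty$.

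Birgé and Massart [3] showed that the slower rate really occurs for the likelihood, up to a logarithm. Least squares is known to be suboptimal on certain convex sets [4], in multivariate convex regression [11], and on $\ell_r$ balls with $1<r<2$ [1]. For some large classes the likelihood nevertheless remains optimal up to logarithms [10].

These lower bounds concern a given criterion. We borrow from them the geometric idea that an estimator may leave a distant extreme point in order to fit noise in many other directions. Our task is to show that no convex Fisher consistent criterion can prevent this. In §7 the test points are those of [1], and the extension is from least squares to all weightings.

Lower bounds for whole families of M-estimators are known in linear regression, for coordinate-separable penalties [21] and for convex functions of the residuals [5]. We know of no earlier bound that covers all convex Fisher consistent criteria.

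Representation (2.1) is that of Savage [15]; see also [8]. Conditions for a proper loss to be convex, of which (2.2) is a form, are due to Reid and Williamson [13] and to Williamson, Vernet and Reid [18]. Proposition 2.1 draws from this condition a comparison that is free of the dimension, without assuming smoothness.

## 4. The constraint set

Put $q=2p$ and $q'=q/(q-1)$. On $\mathbb R^d$ we use the normalized quantities
$$\|z\|_q=\Big(\frac1d\sum_i|z_i|^q\Big)^{1/q},\qquad\langle y,z\rangle=\frac1d\,y\cdot z,$$
and likewise $\|z\|_{q'}$ and $\|z\|_2$. The ordinary Euclidean norm is $|z|$. Set $\omega=d^{-1/q}$, so that
$$\|z\|_\infty\le\omega^{-1}\|z\|_q,\qquad d^{-1}|z|\le\omega\|z\|_{q'}. \tag{4.1}$$
The next three lemmas are proved in the Appendix.

**Lemma 4.1.** *For all large $d$ there is a set $V\subset\{-1,1\}^d$ with at most $d^C$ elements such that $\langle v,v'\rangle\le1/2$ for distinct $v,v'\in V$, and*
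$$\frac1{|V|}\sum_{v\in V}|a\cdot v|^q\le C|a|^q\qquad(a\in\mathbb R^d).$$

For a constant $\kappa\in(0,1]$ to be chosen in §5, define
$$K_d=\operatorname{conv}\big(\kappa\omega V\ \cup\ \{\theta:\|\theta\|_q\le\omega^2\}\big). \tag{4.2}$$
This set has $0$ in its interior, and $K_d\subset[-\omega,\omega]^d$ by (4.1).

**Lemma 4.2.** *There is $\gamma_0\in(0,1]$, depending only on $p$, such that for all $\gamma,\varepsilon>0$,*
$$\ln N(\varepsilon,\gamma K_d)\le(\gamma/\gamma_0)^p\,\varepsilon^{-p}.$$

**Lemma 4.3.** *Let $I\subset\Xi\setminus\{0\}$ consist of $d$ points, each of mass $1/(2\nu)$. Let the sample come from $h_{\theta^0}$, where $\|\theta^0\|_\infty\le1/2$, and put $\zeta=(Y-\theta^0)_I$. Then $\zeta$ is centered, and its covariance matrix $\Sigma$ has eigenvalues in $[1/4,3]$. For all vectors $a$ and matrices $Q$,*
$$E|a\cdot\zeta|^q\le C|a|^q,\qquad \operatorname{var}(\zeta\cdot Q\zeta)\le C\sum_{i,j}Q_{ij}^2 .$$

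## 5. Reciprocity

For a $d\times d$ matrix $Z$, let $[Z]_q$ be the $\|\cdot\|_q$-norm of the vector of Euclidean lengths of its rows. The norms $[\cdot]_q$ and $[\cdot]_{q'}$ are dual for the pairing $d^{-1}\operatorname{tr}(U^{\mathsf T}Z)$.

The next lemma produces two matrices whose sizes are governed by the same number $t$. One will be applied to the signal and the other to the noise.

**Lemma 5.1.** *Let $B$ be symmetric and positive definite, and let $0<\delta<1$. There are matrices $Z,U$ such that $t:=d^{-1}\operatorname{tr}U$ is positive and*
$$[\mathrm{Id}-BZ]_q\le\delta,\qquad [Z]_{q'}\le t,\qquad [BU]_q\le1,\qquad [U]_{q'}\le t/\delta .$$

**Proof.** The set $\mathcal C=\{B^{-1}(\mathrm{Id}-D):[D]_q\le\delta\}$ is compact and convex. It does not contain $0$, because $[\mathrm{Id}]_q=1$. Let $Z$ minimize $[\cdot]_{q'}$ on $\mathcal C$. By separation, there is a matrix $H$ with $[H]_q=1$ such that
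$$d^{-1}\operatorname{tr}(H^{\mathsf T}Z')\ge[Z]_{q'}\qquad(Z'\in\mathcal C).$$
Put $U=B^{-1}H$. Since $B$ is symmetric, the inequality reads $d^{-1}\operatorname{tr}(U^{\mathsf T}(\mathrm{Id}-D))\ge[Z]_{q'}$. Minimizing over $D$ gives $t-\delta[U]_{q'}\ge[Z]_{q'}>0$. □

The central estimate allows for an extra block $J$ of coordinates, which will be needed for Theorem 6.2.

**Proposition 5.2.** *There are $\kappa\in(0,1]$ and $d_0$, depending only on $p$, with the following property. Let $\Xi$ be the disjoint union of $\{0\}$ and finite sets $I,J$, where $|I|=d\ge d_0$, each point of $I$ has mass $1/(2\nu)$, and $\mu(0)\ge1/2$. Let $\Theta=\gamma K_d\times K'$, where $0<\gamma\le1$ and $K'$ is a compact convex set with*
$$[-2\omega,2\omega]^J\subset K'\subset[-\tfrac12,\tfrac12]^J.$$
*Then for every convex Fisher consistent criterion there is $\theta^0\in\Theta$ under which, with probability at least $3/4$, every argmin estimator satisfies*
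$$|\hat\theta-\theta^0|_\mu^2\ \ge\ d^{-1/p}\min\Big\{\tfrac14\mu(I)\gamma^2\kappa^2,\ \min_{x\in J}\mu(x)\Big\}. \tag{5.1}$$
*If $J$ is empty, the second term in the braces is omitted.*

**Proof.** Take $A$ from Proposition 2.1, and let $B$ be the $I\times I$ block of $A(0)^{-1}$. Apply Lemma 5.1 with $\delta=M\omega$. The constant $M\ge1$ will be fixed in Step 4, and $d_0$ is taken large enough that $\delta<1/2$. The constants denoted by $C$ do not depend on $M$, $\kappa$, $\gamma$ or the criterion.

*Step 1. The true density.* Apply Lemma 4.1 to each row of $\mathrm{Id}-BZ$ and of $Z$, recalling that $q'\le q$. By Markov's inequality there is $v\in V$ such that $z_1=Zv$ satisfies
$$\|v-Bz_1\|_q\le C\delta,\qquad \|z_1\|_{q'}\le Ct,\qquad\|Bz_1\|_q\le C. \tag{5.2}$$
The third bound follows from the first. Take $\theta^0=(\gamma\kappa\omega v,0)$.

*Step 2. The event.* With $\zeta$ and $\Sigma$ as in Lemma 4.3, put $z_2=U\Sigma^{-1}\zeta$. Then $E\langle z_2,\zeta\rangle=t$. By Lemma 4.3 and (4.1),
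$$\operatorname{var}\langle z_2,\zeta\rangle\le C\omega^2[U]_{q'}^2\le Ct^2/M^2,\qquad E\langle z_1,\zeta\rangle^2\le C\omega^2t^2 .$$
Apply the moment bound of Lemma 4.3 to the rows of $\mathrm{Id}$, $U\Sigma^{-1}$ and $BU\Sigma^{-1}$. With probability at least $3/4$, all of the following hold:
$$\begin{gathered}\|\zeta\|_q\le C,\qquad\|z_2\|_{q'}\le Ct/\delta,\qquad\|Bz_2\|_q\le C,\\ \langle z_2,\zeta\rangle\ge t(1-C/M),\qquad\langle z_1,\zeta\rangle\le C\omega t.\end{gathered} \tag{5.3}$$
Assume (5.3) from now on, and let $\hat\theta$ be any argmin estimator. If $\|\hat\theta_J\|_\infty>\omega$, then (5.1) holds. We may therefore suppose that $\|\hat\theta\|_\infty\le\omega$.

*Step 3. The optimality condition.* The point $\hat\theta_J$ is interior to $K'$. By Proposition 2.1(b), $A(\hat\theta)(Y-\hat\theta)$ has the form $(w,0)$, and $\hat\theta_I$ maximizes $\langle w,\cdot\rangle$ over $\gamma K_d$. Put
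$$W=\|w\|_{q'},\qquad u=(Y-\hat\theta)_I.$$
Then $\|u-\zeta\|_\infty\le2\omega$. Moreover $u=\hat Bw$, where $\hat B$ is the $I\times I$ block of $A(\hat\theta)^{-1}$.

By Proposition 2.1(a), $e^{-2\omega}B\preceq\hat B\preceq e^{2\omega}B$. In particular,
$$\langle w,Bw\rangle\le e^{2\omega}\langle w,u\rangle\le CW.$$
Since $B$ is symmetric, every $z\in\mathbb R^d$ satisfies
$$|\langle Bz,w\rangle-\langle z,u\rangle|=|\langle z,(B-\hat B)w\rangle|\le C\omega\big(\|z\|_{q'}\|Bz\|_q\,W\big)^{1/2}. \tag{5.4}$$

*Step 4. The noise makes $w$ large.* By (5.3),
$$\langle z_2,u\rangle\ge\langle z_2,\zeta\rangle-2\omega\|z_2\|_{q'}\ge t(1-C/M).$$
Fix $M$ so that the right side is at least $t/2$. Use (5.4) with $z=z_2$, together with $\langle Bz_2,w\rangle\le CW$ and $\omega^2\le\delta$. This gives $t/2\le CW+C\sqrt{tW}$, and hence
$$0<t\le CW. \tag{5.5}$$

*Step 5. The vector $w$ is almost orthogonal to the signal.* By (5.2) and (5.3), $\langle z_1,u\rangle\le C\omega t$. Use (5.4) with $z=z_1$, and then (5.5):
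$$\begin{aligned}\langle v,w\rangle&=\langle v-Bz_1,w\rangle+\langle Bz_1,w\rangle\\&\le C\delta W+C\omega t+C\omega\sqrt{tW}\ \le\ C_1\omega W.\end{aligned}$$
Here $C_1\ge1$ depends only on $p$. Choose $\kappa=1/(2C_1)$. Then
$$\langle w,\theta^0_I\rangle\le\tfrac12\gamma\omega^2W<\gamma\omega^2W\le\max_{\theta\in\gamma K_d}\langle w,\theta\rangle ,$$
where the last inequality comes from the ball in (4.2).

Write $\hat\theta_I/\gamma$ as a convex combination of the points that generate $K_d$ in (4.2). Every point with positive weight must maximize $\langle w,\cdot\rangle$, so $\kappa\omega v$ has weight zero. Increase $d_0$ so that $\omega\le\kappa/2$. By Lemma 4.1,
$$\langle v,\hat\theta_I\rangle\le\gamma\max\{\kappa\omega/2,\ \omega^2\}=\gamma\kappa\omega/2.$$
But $\langle v,\theta^0_I\rangle=\gamma\kappa\omega$. Thus $\|\hat\theta_I-\theta^0_I\|_2\ge\gamma\kappa\omega/2$, and (5.1) follows because $\omega^2=d^{-1/p}$. □

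## 6. Convergence rates

Part (a) of the next theorem is the known upper bound [3], included for comparison.

**Theorem 6.1** (worst-case rate of convex criteria). *Let $p>2$.*

(a) *For every $S\in\mathcal S_p$ and $h^0\in S$, every constrained maximum likelihood estimator satisfies $E\|\hat h^\nu-h^0\|^2\le C\nu^{-1/p}$.*

(b) *For every $\nu\ge d_0$ there is a class $S_\nu\in\mathcal S_p$, on $\nu+1$ points, with the following property. For every convex Fisher consistent criterion on $S_\nu$ there is $h^0\in S_\nu$ under which, with probability at least $3/4$, every argmin estimator satisfies*
$$\|\hat h^\nu-h^0\|^2\ge c\,\nu^{-1/p}.$$

(c) *The minimax risk over $S_\nu$ at sample size $\nu$ is at most*
$$C\big(\nu^{-2/p}+\nu^{-(p+1)/(2p)}\sqrt{\ln\nu}\,\big).$$

**Proof.** (a) The Kullback–Leibler discrepancy of $\hat h^\nu$ from $h^0$ is at least $c\|\hat h^\nu-h^0\|^2$. It is at most $\sup_{h\in S}\int\ln(h/h^0)\,d(P^\nu-P^0)$, where $P^0$ is the true distribution. The logarithm is Lipschitz on $[1/2,3/2]$. Dudley's chaining bound therefore shows that, for $0<\eta\le1$, this supremum has expectation at most
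$$C\Big(\eta+\nu^{-1/2}\int_\eta^1\varepsilon^{-p/2}\,d\varepsilon\Big).$$
Take $\eta=\nu^{-1/p}$.

(b) Take $d=\nu$, $J=\emptyset$ and $\Theta=\gamma_0K_\nu$. The corresponding class belongs to $\mathcal S_p$ by Lemma 4.2 and (1.1). Now apply Proposition 5.2.

(c) Let $\tilde\theta$ minimize $\max_{v\in V}|\langle v,Y-\theta\rangle|$ over $\Theta$. Put $\Delta=\tilde\theta-\theta^0$ and $X=\max_v|\langle v,\zeta\rangle|$. Then $|\langle v,\Delta\rangle|\le2X$ for all $v\in V$. By (4.2),
$$|\langle\theta,\Delta\rangle|\le\max\{2\omega X,\ \omega^2\|\Delta\|_2\}\qquad(\theta\in\Theta).$$
Applied to $\tilde\theta$ and $\theta^0$, this gives $\|\Delta\|_2^2\le4\omega X+4\omega^4$. Each $\langle v,\zeta\rangle$ is a centered average of $\nu$ bounded independent variables. Hence $EX\le C\sqrt{(\ln\nu)/\nu}$, and (c) follows from (1.1). □

For $p>3$, the minimax risk over $S_\nu$ is thus $O(\nu^{-2/p})$, the square of the best rate available from a convex Fisher consistent criterion.

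The class in Theorem 6.1(b) changes with $\nu$. One class suffices if the criteria are Lipschitz and their Fisher consistency is quantified. The modulus $\psi$ below is arbitrary; for example, $\psi(\varepsilon)=\exp(-\exp(1/\varepsilon))$ is allowed.

**Theorem 6.2** (a single class). *Let $p>2$ and $0<a_\nu\to\infty$. Let $\psi$ be nondecreasing, with $\psi(0)=0$ and $\psi>0$ on $(0,\infty)$. There are a class $S\in\mathcal S_p$, on a countable space, and sample sizes $\nu_k\to\infty$ with the following property.*

*Let $L$ be a finite convex criterion such that, for some $\Lambda\geq1$ and all $x\in\Xi$ and $g,h\in S$,*
$$\begin{gathered}|L(x,h)-L(x,g)|\le\Lambda\|h-g\|_\infty,\\ \int[L(x,h)-L(x,g)]\,g(x)\,\mu(dx)\ge\Lambda^{-1}\psi(\|h-g\|).\end{gathered}$$
*Then for every $k\ge\Lambda$ there is $h^0\in S$ under which, with probability at least $1/2$, every argmin estimator satisfies*
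$$\|\hat h^{\nu_k}-h^0\|^2\ge\nu_k^{-1/p}/a_{\nu_k}.$$

**Proof.** We choose recursively positive integers $n_k,d_k$ and positive numbers $\gamma_k,\eta_k$. Put $\nu_k=n_kd_k$. The block $I_k$ has $d_k$ points of mass $1/(2\nu_k)$, so its total mass is $m_k=1/(2n_k)$.

The *$k$-th finite model* has sample space $\{0\}\cup I_1\cup\dots\cup I_k$, with all remaining mass at $0$. Its constraint set is $\Theta_k=\prod_{j\le k}\gamma_jK_{d_j}$.

At stage $k$, first choose $n_k$ and $\gamma_k$ so that $m_k\le2^{-k-1}$, $\gamma_k\le2^{-k}\gamma_0$, and
$$m_k\le2^{-k}\min\Big\{\frac{\eta_j}{2j},\frac1{4\nu_j}\Big\},\qquad\gamma_k\le\frac{\eta_j}j\qquad(j<k). \tag{6.1}$$
For large $d_k$, Proposition 5.2 applies with $I=I_k$ and $K'=\Theta_{k-1}$. Its bound has the form $r_k^2=b_kd_k^{-1/p}$, where $b_k>0$ does not depend on $d_k$. Choose $d_k$ so large that also $a_{\nu_k}\ge4/b_k$. Then
$$r_k^2/4\ge\nu_k^{-1/p}/a_{\nu_k}.$$

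To choose $\eta_k$, consider the convex criteria on the $k$-th finite model that are $k$-Lipschitz for $\|\cdot\|_\infty$ and vanish at $\theta=0$. Call such a criterion *$\eta$-admissible* if, in the notation of §2,
$$R(\theta',\theta)-R(\theta',\theta')\ge k^{-1}\psi(|\theta-\theta'|_\mu)-\eta\qquad(\theta,\theta'\in\Theta_k).$$
We claim that some $\eta>0$ has the following property:

(∗) For every $\eta$-admissible criterion there is $\theta^0$ under which, with probability at least $3/4$ at sample size $\nu_k$, every $\eta$-minimizer $\theta$ of the empirical objective has $|\theta-\theta^0|_\mu>r_k/2$.

If not, there are counterexamples with $\eta\to0$. By the Arzelà–Ascoli theorem, a subsequence of them converges uniformly. The limit is convex and Fisher consistent, so Proposition 5.2 supplies a point $\theta^0$ and a set of samples of probability at least $3/4$. For each of these samples, the minimum of the limiting objective over $\{\theta\in\Theta_k:|\theta-\theta^0|_\mu\le r_k/2\}$ strictly exceeds its minimum over $\Theta_k$. There are finitely many samples, so these gaps have a positive lower bound. Thus the conclusion of (∗) holds far along the subsequence, a contradiction. Choose $\eta_k$ to satisfy (∗).

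Now let $\Xi=\{0\}\cup\bigcup_kI_k$, with the remaining mass at $0$, and let $\Theta=\prod_k\gamma_kK_{d_k}$. This set is convex and sup-norm compact. By Lemma 4.2 its entropy is at most $\sum_k2^{-kp}\varepsilon^{-p}$, so it defines a class $S\in\mathcal S_p$.

Let $L$ be as in the statement, and let $k\ge\Lambda$. We may assume that $L$ vanishes at $\theta=0$. Restrict $L$ to the $k$-th finite model by setting the later coordinates to zero, and put $m=\sum_{j>k}m_j$. Three facts follow from (6.1).

(i) Moving the mass $m$ to the point $0$ changes each expected value of the criterion by at most $km$. Since $2km\le\eta_k$, the restricted criterion is $\eta_k$-admissible. Take $\theta^0$ from (∗), extended by zeros.

(ii) With probability at least $1-\nu_km\ge3/4$, no observation falls in a later block. Moving any such observations to $0$ produces exactly a sample from the $k$-th finite model.

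(iii) Setting the later coordinates of $\hat\theta$ to zero changes the objective by at most $k\sup_{j>k}\gamma_j\le\eta_k$. On the event in (ii), the truncated $\hat\theta$ is therefore an $\eta_k$-minimizer in the finite model.

By (∗), with probability at least $1/2$ every argmin estimator has $|\hat\theta-\theta^0|_\mu>r_k/2$. The result follows from (1.1). □

**Remark 6.3.** Convexity is essential. Let $z(h)$ be a point nearest to $h$, in $L^2(\mu)$, in a smallest $\varepsilon$-net contained in $S$. With $\ell$ as in Example 1.2, the nonconvex criterion $\ell(x,z(h))+\varepsilon^2\ell(x,h)$ is Fisher consistent. Its near-minimizers are within $\varepsilon$ of approximate least squares estimators over the net. For $\varepsilon=\nu^{-1/(p+2)}$, these have the classical risk $O(\nu^{-2/(p+2)})$.

**Remark 6.4.** Both theorems concern discrete or binned data. On a nonatomic space, a criterion that depends on $\nu$ can conceal a penalty. Take a class of histograms with finitely many bins, and let $G$ consist of a fraction $\epsilon$ of every bin. For a smooth convex function $\Psi$ and large $M$, the criterion
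$$\frac{1_{G^c}(x)}{1-\epsilon}\,[\ell(x,h)+\Psi(h)]+\frac{1_G(x)}{\epsilon}\,[M\ell(x,h)-\Psi(h)]$$
is convex and Fisher consistent. With probability at least $1-\nu\epsilon$, it returns the least squares estimator penalized by $\Psi$.

Our lower bounds do not cover penalized estimators, or minimization over a set larger than $S$. We also do not know whether the two quantitative assumptions of Theorem 6.2 can be removed for a fixed Fisher consistent criterion.

## 7. Besov bodies: an example

The set (4.2) was designed to give the extremal rate. A polynomial loss also occurs on a classical class, as we now show for quadratic criteria in white noise.

Observe $Y=\theta^0+\sigma\xi$, where $\xi$ has independent standard normal coordinates. The coordinates are grouped in levels $j\ge0$ of size $2^j$. Let $|\cdot|_r$ be the unnormalized $\ell_r$ norm and $r'=r/(r-1)$. Assume that
$$1<r<2,\qquad \frac1r-\frac12<s<\frac12,$$
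and put $\alpha=s+\frac12-\frac1r>0$. The Besov body $B^s_{r,\infty}$ is
$$\Theta=\{\theta:\ |\theta_j|_r\le2^{-j\alpha}\text{ for all }j\}.$$
Its minimax risk in squared $\ell_2$ norm has order $\sigma^{2s/(s+1/2)}$ [7, 9]. In this section, constants depend only on $r$ and $s$.

Let $A$ be a bounded, symmetric, injective, positive operator on $\ell_2$. Let $T_j$ be $A$ followed by restriction to level $j$; the vector $T_jY$ is well defined almost surely. Call $\hat\theta\in\Theta$ an *$A$-projection* if, for every $j$, $\hat\theta_j$ maximizes $\theta_j\mapsto\theta_j\cdot T_j(Y-\hat\theta)$ over its $\ell_r$ ball. Whenever the criterion $\theta\cdot A\theta-2\,\theta\cdot AY$ has a minimizer on $\Theta$, that minimizer is an $A$-projection.

**Theorem 7.1.** *For $r,s$ as above and $\sigma\to0$,*
$$\inf_{A,\hat\theta}\ \sup_{\theta^0\in\Theta}E|\hat\theta-\theta^0|^2\ \asymp\ \sigma^{2\alpha/(\alpha+1/r')},$$
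*where the infimum is over all such $A$, possibly depending on $\sigma$, and all $A$-projections. The exponent is strictly smaller than the minimax exponent.*

**Proof.** The comparison of exponents reduces to $(1/r-1/2)(2s-1)<0$.

For the upper bound, take $A=\mathrm{Id}$. The squared error at level $j$ is at most $4\cdot2^{-2j\alpha}$. By the optimality condition it is also at most $2\sigma2^{-j\alpha}|\xi_j|_{r'}$, whose expectation is at most $C\sigma2^{j(1/r'-\alpha)}$. Since $1/r'-\alpha=1/2-s>0$, summing the smaller of the two bounds over $j$ gives the stated rate.

For the lower bound, let $c_0$ be a small constant, and let $j$ be the first level with $2^{-j\alpha}\le c_0\sigma2^{j/r'}$. Put $d=2^j$, $\rho=2^{-j\alpha}$, $T=T_j$ and $k=\lceil100\rho^2/\sigma^2\rceil$. For small $\sigma$,
$$\rho\asymp\sigma^{\alpha/(\alpha+1/r')},\qquad\rho\ge\sigma,\qquad k\le d.$$

The operator $T$ has rank $d$. Let $\lambda>0$ be its $k$-th largest singular value, and let $\Pi$ project onto its first $k$ left singular vectors. Form $\bar T$ by reducing to $\lambda$ every singular value that exceeds $\lambda$, and let $F$ be the Hilbert–Schmidt norm of $\bar T$. Then
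$$F\ge\lambda\sqrt k,\qquad|Ty|\ge|\bar Ty|,\qquad(\mathrm{Id}-\Pi)T=(\mathrm{Id}-\Pi)\bar T .$$
By averaging, some basis vector $e_i$ of level $j$ satisfies
$$|\Pi e_i|^2\le3k/d,\qquad|T^*(\mathrm{Id}-\Pi)e_i|^2\le3F^2/d .$$
Take $\theta^0=\rho e_i$.

The variable $|\bar T\xi|^2$ has mean $F^2$ and variance at most $2\lambda^2F^2\le2F^4/k$. By Chebyshev's inequality, with probability at least $3/4$,
$$|\bar T\xi|\ge F/2,\qquad|e_i\cdot(\mathrm{Id}-\Pi)T\xi|\le6F/\sqrt d .$$
Suppose that this event occurs and that $|\hat\theta-\theta^0|\le\rho/2$. Then $w=T(Y-\hat\theta)$ satisfies
$$|w|\ge\sigma F/2-\lambda\rho/2\ge\sigma F/3,$$
and consequently
$$|w_i|\le\sqrt{3k/d}\,|w|+(6\sigma+\rho)\frac F{\sqrt d}\le\frac{C\rho}{\sigma\sqrt d}\,|w|\le Cc_0\,|w|_{r'}.$$
The last step uses $|w|\le d^{1/2-1/r'}|w|_{r'}$. Equality in Hölder's inequality shows that the $i$-th coordinate of $\hat\theta_j$ has absolute value $\rho(|w_i|/|w|_{r'})^{r'-1}$. For small $c_0$ this is less than $\rho/2$, a contradiction. Hence $|\hat\theta-\theta^0|>\rho/2$ with probability at least $3/4$. □

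As $s$ decreases to $1/r-1/2$, the exponent in Theorem 7.1 tends to $0$, while the minimax exponent tends to $2-r$.

## A. Appendix

**Proof of Lemma 4.1.** Let $b$ be the least even integer with $b\ge q$. Draw $d^{b+1}$ independent uniform sign vectors. By Hoeffding's inequality, a given pair has $\langle v,v'\rangle>1/2$ with probability at most $e^{-d/8}$. Likewise, the sample mean of a given monomial $v_{i_1}\cdots v_{i_b}$ differs from its expectation by more than $d^{-b/2}$ with probability at most $2e^{-d/2}$.

There are polynomially many pairs and monomials, so for large $d$ some draw avoids all these events. For that draw, Khintchine's inequality gives
$$\frac1{|V|}\sum_v(a\cdot v)^b\le C|a|^b+d^{-b/2}\Big(\sum_i|a_i|\Big)^b\le(C+1)|a|^b .$$
The bound for the exponent $q$ follows from Jensen's inequality. □

**Proof of Lemma 4.2.** By scaling, it suffices to show that $\ln N(\varepsilon,K_d)\le C\varepsilon^{-p}$, and we may assume $\varepsilon<\omega$. The set $K_d$ lies in the sum of $\omega\operatorname{conv}(V\cup\{0\})$ and the ball $\{\|\theta\|_q\le\omega^2\}$. It is enough to prove the bound for each of these.

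For the first set we use Maurey's sampling argument [12]. By Hoeffding's inequality, every point of $\operatorname{conv}(V\cup\{0\})$ is within $\sqrt{2\ln(2d)/n}$, in sup-norm, of an average of $n$ points of $V\cup\{0\}$. Taking $n=\lceil2(\omega/\varepsilon)^2\ln 2d\rceil$ bounds the entropy by $C(\omega\ln d)^2\varepsilon^{-2}\le C\varepsilon^{-p}$.

For the ball, round each coordinate toward zero to a multiple of $\varepsilon$. Put $a=(\omega^2/\varepsilon)^q$. The resulting integer vectors satisfy $\sum_i|n_i|\le\sum_i|n_i|^q\le da$. For any $\lambda>0$, their number is at most
$$e^{\lambda da}\Big(\sum_{n\in\mathbb Z}e^{-\lambda|n|}\Big)^d.$$
With $\lambda=\ln(1+1/a)$, the logarithm of this bound is
$$d\,[\,a\ln(1+1/a)+\ln(1+2a)\,]\le Cd\sqrt a=C\varepsilon^{-p}.\qquad\square$$

**Proof of Lemma 4.3.** For $i\in I$, let $\pi_i=(1+\theta^0_i)/(2\nu)$. Then $\zeta$ is the sum of $\nu$ independent copies $\chi_1,\dots,\chi_\nu$ of $\chi=2(e_\xi-\pi)$, where $e_x=0$ for $x\notin I$. Thus
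$$\Sigma=4\nu(\operatorname{diag}\pi-\pi\pi^{\mathsf T}).$$
We have $1\le4\nu\pi_i\le3$ and $\sum_i\pi_i\le3/4$. The Cauchy–Schwarz inequality gives $\pi\pi^{\mathsf T}\preceq\frac34\operatorname{diag}\pi$, and the bounds on the eigenvalues follow.

Rosenthal's inequality [14] states that independent centered variables $X_l$ satisfy
$$E\Big|\sum_l X_l\Big|^q\le C\Big[\Big(\sum_l EX_l^2\Big)^{q/2}+\sum_l E|X_l|^q\Big].$$
Since $\nu\pi_i\le1$, it gives $E|a\cdot\zeta|^q\le C(|a|^q+\sum_i|a_i|^q)\le C|a|^q$.

For the variance we may take $Q$ symmetric. In the expansion
$$\zeta\cdot Q\zeta=\sum_l\chi_l\cdot Q\chi_l+2\sum_{l<l'}\chi_l\cdot Q\chi_{l'},$$
distinct terms are uncorrelated. The off-diagonal part has variance at most $2\operatorname{tr}((Q\Sigma)^2)\le18\sum Q_{ij}^2$. Up to an additive constant,
$$\chi\cdot Q\chi=4\,[\,Q_{\xi\xi}-2(Q\pi)_\xi\,]\,1_I(\xi).$$
Hence the diagonal part has variance at most $32(\sum_iQ_{ii}^2+4|Q\pi|^2)\le160\sum Q_{ij}^2$. □
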